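# What Majority Can Learn on the Best Possible Graph

Claude

*Autonomous unpublished manuscript*

**Keywords:** graph labeling, online learning, neighbor voting, mistake bounds

## Abstract

The *Majority* algorithm predicts the label of a vertex by a vote among its labeled neighbors. Brautbar (2009) showed that it makes few mistakes on a clique whose labeling is nearly constant. We prove a converse for all weighted graphs. Consider the labelings on which *Majority* makes at most $m$ mistakes in every order, counting ties as mistakes. The vertices can be split into $2^{O(m)}$ parts so that each of these labelings is constant on the parts, up to $O(m)$ exceptions. Both bounds are optimal, and neither depends on the number of vertices. We deduce a combinatorial measure that determines, up to a square, how well *Majority* learns a class on the best graph for that class. The proof rests on two inequalities. One bounds the mistakes of *Majority* from below by effective resistances. The other is a Kraft inequality for rules that copy an earlier label.

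## 1. Introduction

Suppose that $n$ entities hold binary labels, and that the labeling belongs to a known class. We may connect the entities by any network we like, with any nonnegative weights. An adversary then presents them one at a time, and each label is predicted by a vote among the neighbors already seen. For which classes can we build a network on which this vote is rarely wrong?

Brautbar (2009) introduced this voting algorithm, *Majority*, and bounded its mistakes on a given graph. On a clique with $j$ minority labels it errs at most $2j+1$ times. His other bounds use the independence number together with the cut size or the frontier size, and his examples are built from a few cliques. Arbitrary weights look far more expressive, since they include Parzen windows and the nearest neighbor rule of any metric without ties.

We show that a class has a bounded number of mistakes on some weighted graph only if it has a bounded number on a disjoint union of cliques. Theorem 4.1 gives the optimal quantitative form of this statement. If the cliques may be arranged in a hierarchy, then $m$ mistakes on an arbitrary graph become $O(m^2)$ mistakes (Theorem 5.2).

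The limitation comes from letting every labeled neighbor vote. The conservative variant, *Graphtron*, can make $O(\log n)$ mistakes on a class for which *Majority* makes $\Omega(n/\log n)$ on every graph. Earlier work is discussed in the last section.

## 2. 'Majority' on weighted graphs

A weighted graph $G$ on a set $V$ of $n$ vertices is given by symmetric weights $w(u,v)\ge0$, with $w(v,v)=0$. Write $w(v,S)=\sum_{u\in S}w(u,v)$. A labeling is a map $y:V\to\{+1,-1\}$, and distance between labelings means Hamming distance.

> **Algorithm 1** Majority
>
> **Input:** a new vertex $v$, and the set $S$ of vertices labeled so far
>
> 1: predict the sign of $\sum_{u\in S}w(u,v)\,y(u)$

A tie, including an empty vote, is charged as a mistake. Let $M(y)$ be the largest number of mistakes over all orders of $V$, and let
$$\mathcal H_m=\{y: M(y)\le m\}.$$
Brautbar resolves ties as '+'. If $M^+$ is the worst-order count under that convention, then $M^+(y)\le M(y)\le M^+(y)+M^+(-y)$. The conventions therefore agree within a factor of two on classes closed under negation, such as those defined by cut size or frontier size.

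Adding a small enough constant to the weight of every pair keeps all strict votes strict, so it increases no $M(y)$. We may thus assume positive weights when convenient.

The clique bound $2j+1$ survives our convention: only the $j$ minority vertices and the first $j+1$ others can be mistakes. It extends to hierarchies as follows.

**Definition 2.1** Take a rooted binary tree whose leaves are the parts of a partition of $V$, and identify each node with the set of vertices below it. The associated *tree of cliques* has $w(u,v)=n^{d}$, where $d$ is the depth of the deepest node containing both $u$ and $v$.

**Theorem 2.2 (upper bound)** *On a tree of cliques, suppose that $y$ is nonconstant on $b$ internal nodes, and that its minority counts in the leaves sum to $r$. Then $M(y)\le 1+b+3r$.*

**Proof:**

Charge each request $v$ after the first to the deepest node $a$ that contains $v$ and an earlier vertex. Let $d$ be the depth of $a$. Each earlier vertex in $a$ votes with weight $n^d$, and all the others together have weight less than $n^d$. So the prediction is correct if $y$ is constant on $a$.

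An internal node is charged only once, when the second of its children is first entered. A leaf with minority count $j\ge1$ is charged at most $2j+1\le3j$ mistakes, as in a clique. ∎

We turn to lower bounds. For a fixed labeling $y$, let
$$q(v)=w\bigl(v,\{u:y(u)\ne y(v)\}\bigr).$$
The support of $q$ is Brautbar's frontier.

**Lemma 2.3** *Let $t$ be a positive integer, and let $v_1,\dots,v_k$ be distinct vertices with*
$$w(v_j,\{v_1,\dots,v_{j-1}\})\le t\,q(v_j)\quad\text{for all }j.$$
*Then $k\le 2tM(y)$. If the vertices all have the same label, then $k\le tM(y)$.*

**Proof:**

The hypothesis passes to subsequences, so it suffices to treat a single label. If $t=1$, present all vertices of the opposite label and then $v_1,\dots,v_k$. Every $v_j$ is a mistake.

For general $t$, distribute the vertices in order among $t$ lists, appending $v_j$ to a list to which it has the least weight. That weight is at most $q(v_j)$, so the case $t=1$ applies to each list. ∎

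Suppose $G$ is connected. Let $T$ be a random spanning tree, drawn with probability proportional to the product of its edge weights. We use three standard facts (Burton & Pemantle, 1993; Lyons & Peres, 2016, Chapters 2 and 4).

- $\Pr[uv\in T]=w(u,v)\,r(u,v)$, where $r$ is effective resistance.
- Identifying vertices does not increase effective resistances.
- Let $g$ be the inverse of the Laplacian with the row and column of a vertex $o$ removed. For distinct $u,v\neq o$, we have $r(u,o)=g_{uu}$, $r(u,v)=g_{uu}+g_{vv}-2g_{uv}$, and
$$\Pr[uo,vo\in T]=w(u,o)\,w(v,o)\,(g_{uu}g_{vv}-g_{uv}^2).$$

Let $\Phi(y)$ be the expected number of edges of $T$ cut by $y$. Equivalently, it is the sum of $w(u,v)r(u,v)$ over the cut edges of $G$.

**Theorem 2.4 (lower bound)** *For every connected weighted graph and every labeling,*
$$M(y)\ge\frac{\Phi(y)+1}{8}.$$

**Proof:**

Since $M(y)\ge1$, we may assume that $y$ is nonconstant. Let $c_+$ and $c_-$ count the components that $T$ induces on the positive and negative vertices. Then $y$ cuts $c_++c_--1$ edges of $T$. By symmetry it suffices to show $\mathbb E c_+\le4M(y)$.

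Let $V^+$ be the set of positive vertices. Identify all negative vertices to one vertex $o$ and merge parallel edges, so that $vo$ has weight $q(v)$. Let $T'$, $r'$ and $g$ refer to this new graph, and let $W$ be the set of neighbors of $o$ in $T'$.

The number $c_+$ is $|V^+|$ minus the number of edges of $T$ inside $V^+$. The number $|W|$ is given by the same expression for $T'$. Since $r'\le r$ on pairs in $V^+$,
$$\mathbb E c_+\le\rho:=\mathbb E|W|=\sum_{v\in V^+}p_v,\qquad p_v=q(v)g_{vv}.$$

Next, $g_{uu}\,r'(u,v)-(g_{uu}g_{vv}-g_{uv}^2)=(g_{uu}-g_{uv})^2\ge0$, and likewise with $u$ and $v$ exchanged. For distinct $u,v\in V^+$ with $q(u),q(v)>0$, this gives
$$
\begin{aligned}
\frac{w(u,v)\Pr[u,v\in W]}{\max(q(u),q(v))}
&\le w(u,v)\,r'(u,v)\min(q(u),q(v))\min(g_{uu},g_{vv})\\
&\le\Pr[uv\in T']\,\min(p_u,p_v).
\end{aligned}
$$
Sum over pairs, and charge each edge of $T'$ to its endpoint farther from $o$. No vertex is charged twice, so
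$$\mathbb E\sum_{\{u,v\}\subseteq W}\frac{w(u,v)}{\max(q(u),q(v))}\le\rho. \tag{1}$$

Keep each vertex of $W$ independently with probability $1/2$, and list the kept vertices by nondecreasing $q$. For each kept $v$, consider its weight to the earlier kept vertices, divided by $q(v)$. By (1), these ratios have expected sum at most $\rho/4$.

Delete the vertices whose ratio exceeds one. In expectation at least $\rho/2-\rho/4$ vertices remain, and they satisfy Lemma 2.3 with $t=1$. Hence $M(y)\ge\rho/4$. ∎

**Corollary 2.5** *Every weighted graph has a random ordering of its vertices along which each labeling $y$ changes sign at most $16M(y)$ times in expectation.*

**Proof:**

Make the weights positive and take a depth-first preorder of $T$. It is a subsequence of a walk that traverses each edge of $T$ twice. ∎

## 3. Counting the labelings of a copying rule

Even on a clique, $\mathcal H_m$ can contain $n^{\Omega(m)}$ labelings, because a vote can overrule a few exceptional vertices. We now show that a rule which copies a single earlier label learns far fewer.

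**Definition 3.1** A *copying rule* on a finite nonempty set $I$ specifies a probability distribution $P_S(v,\cdot)$ on $S-v$, for each $S\subseteq I$ with $|S|\ge2$ and each $v\in S$. When $v$ is requested and $S-v$ has been labeled, the rule draws $u$ from this distribution and predicts $y(u)$.

Let $L_S(y)$ be the expected number of mistakes after the first round, in the worst order of $S$. Thus $L_S=0$ when $|S|=1$, and otherwise
$$L_S(y)=\max_{v\in S}\Bigl[L_{S-v}(y)+P_S\bigl(v,\{u:y(u)\ne y(v)\}\bigr)\Bigr].\tag{2}$$
No consistency between the distributions for different sets is assumed.

**Theorem 3.2 (Kraft inequality)** *Every copying rule satisfies*
$$\sum_{y\in\{\pm1\}^I}e^{-6L_I(y)}\le3.$$

**Proof:**

We prove a stronger statement that also counts partial labelings. For $A\subseteq S$ and a labeling $z$ of $S\setminus A$, let $\bar L_S(z)$ be the mean of $L_S$ over all extensions of $z$ to $S$. Put
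$$f_S(A)=\sum_{z\in\{\pm1\}^{S\setminus A}}e^{-6\bar L_S(z)},\qquad F(S)=\sum_{A\subseteq S}f_S(A).$$
We show by induction that $F(S)\le3$. Equality holds when $|S|=1$.

Let $|S|\ge2$, fix $A\subseteq S$ and $v\in S\setminus A$, and write $p=P_S(v,A)$. Let $z$ label $S\setminus(A+v)$, and let $z^+,z^-$ be its two extensions to $v$. A uniformly random label disagrees with any label independent of it with probability $1/2$. So (2) gives
$$\bar L_S(z^\pm)\ge\bar L_{S-v}(z)+\frac p2,\qquad \bar L_S(z)\ge\bar L_{S-v}(z)+\frac12.$$
Moreover, the larger of $\bar L_S(z^+)$ and $\bar L_S(z^-)$ is at least their mean, which is $\bar L_S(z)$. Exponentiating and summing over $z$ yields
$$f_S(A)-f_S(A+v)\le e^{-3p}f_{S-v}(A),\qquad f_S(A+v)\le e^{-3}f_{S-v}(A).\tag{3}$$

By convexity, $e^{-3(1-p)}\le\frac14+p$ for $0\le p\le1$. Hence
$$(1+2p)e^{-3p}+4pe^{-3}\le(1+3p+4p^2)\,e^{-3p}\le1.$$
Adding the inequalities (3) with multipliers $1+2p$ and $4p$ therefore gives
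$$(1+2p)f_S(A)-(1-2p)f_S(A+v)\le f_{S-v}(A).\tag{4}$$

View $P_S$ as a stochastic matrix on $S$ with zero diagonal, and let $\pi$ be a stationary distribution. Multiply (4) by $\pi(v)$ and sum over all pairs $(v,A)$ with $v\notin A$. On the left, the coefficient of $f_S(A)$ is
$$\sum_{v\notin A}\pi(v)\bigl(1+2P_S(v,A)\bigr)-\sum_{v\in A}\pi(v)\bigl(1-2P_S(v,A)\bigr).$$
This equals $1-2\pi(A)+2\sum_v\pi(v)P_S(v,A)$, which is $1$ by stationarity. Thus $F(S)\le\sum_v\pi(v)F(S-v)\le3$. ∎

## 4. A converse to the clique bound

**Theorem 4.1** *Let $G$ be any weighted graph and $m$ a positive integer.*

*(a) There is a partition of $V$ into $2^{O(m)}$ parts such that every $y\in\mathcal H_m$ becomes constant on every part after fewer than $192m$ labels are changed in total.*

*(b) $\mathcal H_m$ is covered by fewer than $2^{126m}$ Hamming balls of radius $O(m^2)$.*

*The implied constants are absolute.*

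**Proof:**

Assume that all weights are positive. Set $s=96m$ and $R=315ms$, and call any set of $s$ vertices a *block*. We need three lemmas. The first says that on labelings constant on blocks, a copying rule does nearly as well as the vote.

**Lemma 4.1.1** *For disjoint blocks $B_1,\dots,B_N$ there is a copying rule on $I=\{1,\dots,N\}$ with the following property. If $y\in\mathcal H_m$ is constant on each block, then the induced labeling of $I$ satisfies*
$$L_I(y)\le1+4m+\tfrac1{12}\ln N.$$

**Proof:**

To predict a block, choose a uniform vertex $v$ in it. Then copy the label of an earlier block $B$, chosen with probability proportional to $w(v,B)$.

Fix an order, and renumber so that it is $B_1,\dots,B_N$. For $i\ge2$ let $U_i=B_1\cup\dots\cup B_{i-1}$. For $v\in B_i$, let $\theta(v)$ be the fraction of $w(v,U_i)$ that comes from labels opposite to $y(v)$. Then $\theta(v)\,w(v,U_i)\le q(v)$. Choose $v_i\in B_i$ uniformly and independently for $i=1,\dots,N$. The expected number of mistakes of the rule is $\mathbb E\sum_{i\ge2}\theta(v_i)$.

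Call $i\ge2$ *light* if
$$w(v_i,\{v_1,\dots,v_{i-1}\})\le\frac2s\,w(v_i,U_i).$$
Given $v_i$, the left side has mean $w(v_i,U_i)/s$. So $i$ is light with conditional probability at least $1/2$.

For $\eta>0$, the vertices $v_i$ with $i$ light and $\theta(v_i)\ge\eta$ satisfy Lemma 2.3 with $t=\lceil2/(s\eta)\rceil$. Consequently
$$\mathbb E\,\bigl|\{i\ge2:\theta(v_i)\ge\eta\}\bigr|\le4m\Bigl(1+\frac2{s\eta}\Bigr).$$
Integrate over $0<\eta\le1$, using the trivial bound $N$ for $\eta<1/N$. The result is at most $1+4m+(8m/s)\ln N$. ∎

**Lemma 4.1.2** *Fix a collection of disjoint blocks. Suppose that every member of $\mathcal F\subseteq\mathcal H_m$ is constant on each of them, and that any two members differ on one of them. Then $|\mathcal F|\le2^{91m}$.*

**Proof:**

Assume $|\mathcal F|\ge2$. Fewer than $|\mathcal F|$ of the blocks suffice to distinguish all members: add blocks one at a time, each splitting a group of members not yet distinguished. Apply Lemma 4.1.1 and Theorem 3.2 to these blocks to get
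$$|\mathcal F|\le3e^{6+24m}|\mathcal F|^{1/2}.$$
Hence $|\mathcal F|\le9e^{12+48m}\le e^{63m}\le2^{91m}$. ∎

**Lemma 4.1.3** *If $\mathcal Z\subseteq\mathcal H_m$ has pairwise distances greater than $R$, then $|\mathcal Z|<2^{126m}$.*

**Proof:**

Suppose otherwise. By Corollary 2.5, in some ordering of $V$ the members of $\mathcal Z$ have at most $16m$ sign changes on average. We can therefore select $2^{125m}$ members with at most $32m$ changes each.

Cut the ordering into consecutive blocks, discarding fewer than $s$ vertices at the end. Each selected member is nonconstant on at most $32m$ blocks. Since $R-s-64ms\ge250ms$, any two selected members are constant and opposite on at least $250m$ blocks.

Keep each block independently with probability $1/2$. A selected member *survives* if it is constant on all kept blocks. The expected number of survivors is at least $2^{125m}2^{-32m}=2^{93m}$.

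A selected pair is *bad* if none of the blocks on which its members are constant and opposite is kept. The expected number of bad pairs is less than $2^{250m}2^{-250m}=1$.

Delete one member of each bad pair. For some outcome at least $2^{93m}-1$ survivors remain. They contradict Lemma 4.1.2. ∎

We now finish the proof of the theorem. Let $\mathcal Z$ be a maximal subset of $\mathcal H_m$ with pairwise distances greater than $R$. The balls of radius $R$ about its members cover $\mathcal H_m$, which proves (b).

For (a), we show that most deviations from a center lie in one small set. Fix $z\in\mathcal Z$ and a sign $\sigma$. For each $y\in\mathcal H_m$ within distance $R$ of $z$, let
$$D(y)=\{v:z(v)=\sigma,\ y(v)=-\sigma\}.$$
Choose such labelings $y_1,\dots,y_k$ for as long as possible, requiring that $D(y_i)$ contain a block $B_i$ disjoint from $D(y_1),\dots,D(y_{i-1})$. Put $X_{z,\sigma}=\bigcup_iD(y_i)$. When the process stops, every $D(y)$ has fewer than $s$ vertices outside $X_{z,\sigma}$.

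Join two indices $i<j$ if $D(y_j)$ meets $B_i$. The blocks are disjoint and $|D(y_j)|\le R$, so each index has at most $R$ smaller neighbors. The indices can thus be properly colored with $R+1$ colors.

Within a color class, $y_i$ equals $-\sigma$ on $B_i$ and $\sigma$ on all the other blocks of that class. By Lemma 4.1.2 the class has at most $2^{91m}$ members. Hence
$$|X_{z,\sigma}|\le R(R+1)2^{91m}.$$
Let $X$ be the union of these sets over all $z$ and $\sigma$. Then $|X|\le2^{O(m)}$.

By Corollary 2.5, some ordering of $V$ splits into at most $1+16m|\mathcal Z|$ intervals on which all members of $\mathcal Z$ are constant. Take as parts the single vertices of $X$ and the nonempty remainders of these intervals. There are at most $2^{O(m)}$ parts.

Given $y\in\mathcal H_m$, choose $z\in\mathcal Z$ within distance $R$. The labeling that equals $y$ on $X$ and $z$ elsewhere is constant on every part. It differs from $y$ in fewer than $2s=192m$ places. ∎

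The next two examples show that neither bound in (a) can be improved beyond its constant, even if the other is replaced by an arbitrary function of $m$.

**Example 4.2** Arrange the vertices in $N\ge2$ rows of length $\ell$, and let $y_i$ be positive exactly on row $i$. A single clique gives at most $2\ell+1$ mistakes. A balanced tree of cliques with the rows as leaves gives at most $1+\lceil\log_2N\rceil$. By Lemma 4.1.2, a bound of $m$ on any graph requires $\ell<96m$ or $N\le2^{91m}$. The best possible bound for this class is therefore $\Theta(\min\{\ell,\log N\})$.

Now take $N=2^{m-1}$, so that the class lies in $\mathcal H_m$ for the tree of cliques. Suppose that $r$ changes per labeling are allowed and that $\ell>Nr$. Each row has a vertex that is changed for no $y_i$, and these vertices must lie in different parts. So $2^{m-1}$ parts are needed. As many balls of radius $r$ are needed in (b).

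**Example 4.3** On a clique, $\mathcal H_m$ contains all labelings with $j=\lfloor(m-1)/2\rfloor$ positive vertices. If $n\ge2jK$, any partition into $K$ parts has a part of size at least $2j$. Placing all the positive vertices there forces $j$ changes.

## 5. A measure of complexity for classes

For a nonempty class $\mathcal H$ of labelings, let $M^*(\mathcal H)$ be the minimum of $\max_{y\in\mathcal H}M(y)$ over all weighted graphs on $V$.

**Definition 5.1** The *interval complexity* $\Delta(\mathcal H)$ is the least integer $k\ge0$ for which $V$ has an ordered partition into at most $2^k$ parts with the following property. Every $y\in\mathcal H$ is within distance $k$ of a labeling that is constant on each part and changes sign at most $k$ times along the sequence of parts.

For the next theorem only, we use the strong thin tree theorem of OpenAI (2026). It states that, for an absolute constant $C$, every finite loopless $k$-edge-connected multigraph on at least two vertices has a spanning tree containing at most a $C/k$ fraction of the edges of every cut.

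**Theorem 5.2** *There is an absolute constant $c>0$ such that every class satisfies*
$$c\,\Delta(\mathcal H)\le M^*(\mathcal H)\le2\Delta(\mathcal H)^2+3\Delta(\mathcal H)+1.$$
*The upper bound is achieved by a tree of cliques. In particular, for every weighted graph and every $m$, a single tree of cliques makes $O(m^2)$ mistakes on every labeling in that graph's class $\mathcal H_m$.*

**Proof:**

For the upper bound, let $k=\Delta(\mathcal H)$. Place the parts, in order, at the leaves of a binary tree of depth at most $k$. Given $y\in\mathcal H$, let $\tilde y$ be the labeling from Definition 5.1. Mark each leaf on which $y$ and $\tilde y$ differ, and each leaf just before a sign change of $\tilde y$. At most $2k$ leaves are marked, and every internal node on which $y$ is nonconstant is an ancestor of one of them. Theorem 2.2 applies with $b\le2k^2$ and $r\le k$.

For the lower bound, let $m=M^*(\mathcal H)$ and take an optimal graph. Theorem 4.1 gives a partition into $K\le2^{O(m)}$ parts. It remains to order them, so assume $K\ge2$.

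Choose a representative from each part, and restrict the random ordering of Corollary 2.5 to the representatives. Let $x_e$ be the probability that the pair $e$ is consecutive. Every nontrivial cut of the representatives has $x$-weight at least one. The cut of each $y\in\mathcal H$ has $x$-weight at most $16m$.

Form a multigraph with $\lceil K^2x_e\rceil$ copies of each pair $e$. It is $K^2$-edge-connected, and each $y\in\mathcal H$ cuts at most $K^2(16m+1)$ of its edges. So it has one spanning tree in which every $y\in\mathcal H$ cuts at most $C(16m+1)$ edges.

Order the parts by a depth-first preorder of this tree. On the representatives, $y$ changes sign at most $2C(16m+1)$ times. Making $y$ constant on the parts alters fewer than $192m$ labels, so it adds at most $384m$ sign changes. Thus $\Delta(\mathcal H)=O(m)$. ∎

The thin tree theorem is a recent preprint. One can instead use Corollary 1.8 of Anari and Oveis Gharan (2015), which replaces $C$ by $\operatorname{polyloglog}K$ on $K$ vertices. Since $K\le2^{O(m)}$, this loses only a factor $\operatorname{polylog}m$, and the result remains independent of $n$.

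**Example 5.3** Both sides of Theorem 5.2 are attained up to constants.

For the class of all labelings of $k$ vertices, $M^*\le k$. Also $\Delta\ge(k-1)/3$, as one sees from the labeling that alternates along an ordering compatible with the parts.

For $k$ lines of $2^k-1$ points, with an independent threshold labeling on each, $\Delta\le2k$. Binary search forces $k$ mistakes on each line, so $M^*\ge k^2$.

## 6. Possible extensions

### 6.1. Infinite graphs

Theorem 4.1(a) holds for infinite $V$, with $M(y)$ defined over finite request sequences. Each finite induced subgraph has a suitable coloring with $K=2^{O(m)}$ colors. By compactness, one coloring of $V$ is suitable for every $y\in\mathcal H_m$ on every finite subset. If $y$ differed in at least $192m$ places from each labeling constant on the colors, finitely many vertices would witness this, a contradiction.

Together with the clique bound, this shows that the following are equivalent for a class on any domain:

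- *Majority* has a finite mistake bound on some weighted graph.
- It has a finite mistake bound on a disjoint union of finitely many cliques.
- The class lies within bounded distance of a finite class.

### 6.2. A fixed answer on ties

If ties are resolved as '+', the assumption of closure under negation cannot be dropped. With any number of disjoint cliques, exactly one of them negative, that version makes only one mistake.

### 6.3. Sharper forms

We have not determined whether the radius in Theorem 4.1(b) can be reduced to $O(m)$. We also do not know whether trees of cliques are always within a constant factor of the best graph. Example 5.3 shows only that $\Delta$ does not determine $M^*$ more precisely than Theorem 5.2 states.

## 7. Comparison to previous results

1. Brautbar (2009) proves upper bounds for *Majority* on a given graph, and a matching lower bound for deterministic algorithms on a clique. We know of no earlier converse that applies to all graphs. The analogous question for linear classifiers, namely which classes admit a good embedding, was studied by Ben-David et al. (2002).

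2. The *Graphtron* of Pelckmans and Suykens (2008) lets only previously misclassified vertices vote. Its worst case is never worse than that of *Majority*, since presenting its mistake sequence to *Majority* reproduces the same votes. It can be much better, even when each algorithm gets its best graph. When the weights come from a kernel, *Graphtron* is the kernel Perceptron. It then makes at most $\|u\|^2\max_v\|\phi(v)\|^2$ mistakes whenever the feature map $\phi$ satisfies $y(v)\langle u,\phi(v)\rangle\ge1$ for all $v$ (Novikoff, 1962).

   In Example 4.2, take $\phi=(1,e_j)$ on row $j$, and $u=(-1,2e_i)$ for the target $y_i$. This gives at most 10 mistakes for all $N$ and $\ell$, so Theorem 4.1 fails for *Graphtron*.

   For a larger gap, let $V=\{\pm1\}^d$ and let the class consist of the $d$ coordinate functions. With $w(u,v)$ equal to the number of agreeing coordinates, *Graphtron* makes at most $2d=2\log_2n$ mistakes. Every edge of any spanning tree on $V$ is cut by some coordinate, so Theorem 2.4 gives $M^*\ge(n-1)/(8\log_2n)$.

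3. Cesa-Bianchi et al. (2013) use $\Phi(y)$ to bound the mistakes of prediction on random spanning trees. Their lower bound constructs a hard random labeling for an arbitrary algorithm. Theorem 2.4 concerns one algorithm and holds for every labeling. It shows that a bound of order $(\Phi(y)+1)\log n$ is always within $O(\log n)$ of the worst-order performance of *Majority*, even when the cut size exceeds $n$.

   Depth-first linearization and binary support trees were used for graph prediction by Herbster et al. (2008). Passing from an ordering with few crossings to a partition tree goes back to Chazelle and Welzl (1989). Our upper bounds follow these ideas.

4. Dasgupta and So (2024) characterize worst-case consistency of the nearest neighbor rule for one labeling in a fixed totally bounded space. Theorem 3.2 instead counts the labelings that can be learned, uniformly over all metrics. Its proof combines the splitting step of the Sauer–Shelah induction (Sauer, 1972) with a stationary choice of the deleted point.

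   The closest result we know is due to Ágoston et al. (2024). Join each point of an ordered metric space in general position to its nearest predecessor, and let $d(p)$ be the largest indegree of $p$ over all orders. They prove $\max_pd(p)=\Omega(\sqrt{\log n/\log\log n})$ and ask whether $\sum_p2^{-d(p)}$ can exceed one. Theorem 3.2, applied to labelings with one positive point, gives the optimal order $\Omega(\log n)$.

   In this special case a simpler deletion argument also answers their question. Let $a,b$ be a closest pair. Appending $b$ to an order of the other points raises the indegree of $a$ by one and lowers no indegree. The same holds with $a$ and $b$ exchanged. So the sum is at most the average of the two sums with $a$ or $b$ deleted, and by induction it is at most one.
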